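# The Complexity of Fitting a Markov Chain Choice Model to Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khetan and Oh build a Markov chain choice model from the win probabilities of forced pairwise comparisons, and show that it is exact for multinomial logit data. We study the underlying problem: given the complete table of win probabilities on $n$ products, find a chain that reproduces it. Matching every pair is intractable. For an absolute constant $\delta>0$, it is NP-hard to distinguish an exactly representable table from one that every chain misses by more than $\delta$ on some pair. Matching the average pair admits a linear-time approximation scheme. For arbitrary data and a bounded Lipschitz loss on uniformly random pairs, $O(n\varepsilon^{-2}\log(1/\varepsilon))+\mathrm{poly}(1/\varepsilon)$ chosen comparisons and $n\,\mathrm{poly}(1/\varepsilon)+2^{\mathrm{poly}(1/\varepsilon)}$ operations give a chain whose expected loss is within $\varepsilon$ of the best chain. The scheme rests on a structure theorem: in every irreducible chain, the products fall into $O(\varepsilon^{-7})$ types whose win probabilities agree to within $\varepsilon$ on average. We also recover almost every reversible chain from its exact table and market shares.**

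***Index Terms*—Markov Chain Choice Model, Pairwise Comparisons, Hardness of Approximation, Agnostic Learning.**

## I. INTRODUCTION

A seller who wants to optimize an assortment needs a choice model that can be fitted to the available data and then optimized. The Markov chain choice model of Blanchet, Gallego and Goyal [1] meets the second requirement. It has about $n^2$ parameters, and yet its optimal unconstrained assortment can be found in polynomial time.

To meet the first requirement, Khetan and Oh [2] proposed constructing the chain from pairwise comparisons. They set the transition probabilities proportional to the observed odds. They prove exactness under the multinomial logit (MNL) model and, given the market shares, approximation bounds under mixed MNL models.

Outside the MNL model, that chain need not reproduce the comparisons from which it was built. This leaves three questions. Can one find a chain that does reproduce them, when one exists? What do the tables of Markov chains look like? How much data and computation does it take to find the chain that fits best?

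**What is known about fitting.** The parameters of a chain are determined by offer sets of sizes $n-1$ and $n$ [1]. Gupta and Hsu [3] recover them efficiently from sizes two and three. Both methods compare an offer set with the same set enlarged by one product, which pairwise data do not allow. The EM algorithm of [4] accepts general data but has no guarantee of global optimality. The pairwise choice Markov chain of [5] is a different model, defined through stationary distributions.

The closest work to ours is that of Almanza et al. [6], extended in [7]. They find, in polynomial time, a random utility model that nearly minimizes the average error on pairs. Their class is convex, and their output is a mixture of rankings, for which assortment optimization is hard in general [8]. The table of a Markov chain is a nonlinear function of its parameters, so their linear programming approach does not carry over.

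**Contributions.** We prove the following.

1. It is NP-hard to fit a chain to a complete, noiseless table, even allowing a small constant error on each pair. It is also hard to approximate the three-way choice probabilities of a chain that fits, however the answer is represented (Theorem III.1). Thus the triples used in [3] matter for computation as well as for identification.

2. The products of any chain fall into $O(\varepsilon^{-7})$ types with nearly equal win probabilities (Theorem III.2). The bound does not involve $n$, a mixing time or a smallest probability. Mixed MNL models can require $2^{\Omega(1/\varepsilon)}$ types.

3. For arbitrary data, a chain within $\varepsilon$ of the best average loss can be found in time linear in $n$ (Theorem IV.1). For the linear loss, the leading term in the number of comparisons is optimal up to a factor $\log(1/\varepsilon)$. For the squared loss, the running time cannot be polynomial in both $n$ and $1/\varepsilon$ unless NP = RP (Theorem IV.2).

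4. The inputs assumed in the mixed MNL analysis of [2], namely the exact table and the market shares, determine almost every reversible chain through linear algebra (Theorem III.5).

Our tools include classical hitting-time identities [9], the correspondence between Green matrices and inverse M-matrices [10], and the sampling scheme of Goldreich, Goldwasser and Ron for dense partition problems [11].

## II. THE MARKOV CHAIN CHOICE MODEL

Let $\mathcal N=\{1,\dots,n\}$ be the set of products. A no-purchase option, if present, is treated as one of them, as in the construction of [2]. A *chain* consists of an arrival distribution $\lambda$ and an irreducible transition matrix $\rho$ on $\mathcal N$. Let $\tau_i\ge0$ be the first time at $i$, and $\tau_i^+$ the first positive time at $i$. A customer offered $S$ chooses the first product of $S$ that she visits, and $\pi(i,S)$ is the probability that this is $i$. The market shares are $\pi(i,\mathcal N)=\lambda_i$.

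A *table* is a matrix $P\in[0,1]^{n\times n}$ with $P_{ij}+P_{ji}=1$. The table of a chain is

$$Q_{ij}=\pi(i,\{i,j\})=\mathbb P(\tau_i<\tau_j)\quad(i\ne j),\qquad Q_{ii}=1/2 .$$

We call such a table *Markov*. A comparison therefore has two outcomes. An observation that also allows no purchase is a choice among three alternatives.

A chain watched only while it is in a set $S$ is an irreducible chain on $S$. Hence principal subtables of Markov tables are Markov.

Let $\nu$ be the stationary distribution, and define

$$m_{ij}=\mathbb E_i\tau_j,\qquad R_{ij}=m_{ij}+m_{ji},\qquad a_{ij}=Q_{ij}R_{ij},$$

$$g_z(i,j)=\nu_j^{-1}\,\mathbb E_i[\text{number of visits to }j\text{ before }\tau_z].$$

We call $g_z$ the Green function grounded at $z$. The next lemma collects classical facts in the form that we need.

**Lemma II.1.** *Every chain has the following properties.*

*(a) $R$ is a metric, and $\nu_i\mathbb P_i(\tau_j<\tau_i^+)=1/R_{ij}$ for $i\neq j$.*

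*(b) $g_z(i,j)=R_{zj}\,\mathbb P_i(\tau_j<\tau_z)=a_{jz}+a_{zi}-a_{ji}$.*

*(c) The time reversal has the same $R$ and the transposed Green function. In particular, $0\le g_z(i,j)\le\min\{R_{zi},R_{zj}\}$.*

*(d) $g_z(x,w)\,g_z(y,y)\ge g_z(x,y)\,g_z(y,w)$.*

*(e) Let $z\in S$, let $\rho^S$ be the chain watched on $S$, and put $f_{xy}=\nu_x\rho^S_{xy}$. Inflow equals outflow at every point of $S$. The restriction of $g_z$ to $S\setminus\{z\}$ is invertible. Its inverse has off-diagonal entries $-f_{xy}\le 0$ and diagonal entries $\sum_{y\in S\setminus\{x\}}f_{xy}$.*

*Proof.* Part (a), the first equality in (b), and the formula $g_z(i,j)=m_{iz}+m_{zj}-m_{ij}$ are in [9, Ch. 2]. Put $u_i=\mathbb E\tau_i$. Conditioning on which of $i,j$ is visited first gives $u_j-u_i=Q_{ij}m_{ij}-Q_{ji}m_{ji}$. Thus $a_{ij}=u_j-u_i+m_{ji}$, and substitution proves (b).

Part (c) follows by reversing paths, since $R_{zj}=g_z(j,j)$. Part (d) restates $g_z(x,w)\ge\mathbb P_x(\tau_y<\tau_z)g_z(y,w)$. For (e), the restriction of $\nu$ is stationary for $\rho^S$, and visits to $S$ are unchanged. The Green matrix is therefore the inverse of $\mathrm{diag}(\nu)(I-\rho^S)$ restricted to $S\setminus\{z\}$. □

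## III. MAIN RESULTS

### A. Hardness of Matching Every Pair

A table specifies the ratios $a_{ij}/a_{ji}$ and leaves the commute times $R_{ij}$ free. We show that choosing them consistently can encode satisfiability. The difficulty is that the table is complete, so every entry must be written down without knowing the satisfying assignment.

We store the assignment in the commute times of symmetric *twins*, whose win probability is $1/2$ whatever that time is. Rarely visited *decoys* then fix the other commute times that we need.

**Theorem III.1.** *There is an absolute constant $\delta>0$ for which the following hold.*

*(i) Given a complete rational table $P$, it is NP-hard to distinguish the case that $P$ is Markov from the case that $\max_{i,j}|P_{ij}-Q_{ij}|>\delta$ for every Markov table $Q$. This remains true if the input includes an arrival distribution which, in the first case, belongs to a chain with table $P$.*

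*(ii) Unless P = NP, no polynomial-time algorithm takes every rational Markov table to numbers within $\delta$ of the probabilities $\{\pi(i,S):|S|=3\}$ of some chain with that table.*

*Proof.* We reduce from 3-SAT in which each clause contains three distinct variables and each variable occurs in at most four clauses. This problem is NP-hard [12]. We first fix a small rational constant $\omega$, and then a much smaller rational constant $t$. We set $\delta=t^6$. Constants in $O(\cdot)$ may depend on $\omega$, but not on $t$ or the formula.

**Construction.** The *main* products are a reference product $z$ and four layers.

- Layer 0 contains $c_C$ for each clause $C$ and $s_\ell$ for each literal $\ell$.
- Layer 1 contains a pair of twins $A_\ell$ for each literal.
- Layer 2 contains a pair of twins $B_\ell$ for each literal.
- Layer 3 contains $d_C$ for each clause and $e_\ell$ for each literal.

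Call $z$ and the products in layers 0 and 3 *marked*.

We define a matrix $G=G(h)$ on the main products, with parameters $h_\ell,h'_\ell\in[0,1/2]$. Set $G_{zz}=t$, and set all other diagonal entries to 1. The diagonal blocks of $A_\ell$ and $B_\ell$ are $H(h_\ell)$ and $H(h'_\ell)$, where

$$H(h)=\begin{pmatrix}1&h\\h&1\end{pmatrix}.$$

For $p<q$, write $E_{pq}$ for the block from layer $p$ to layer $q$. With $\mathbf 1=(1,1)^\top$ and $v=(1,-1)^\top$, the entries are as follows.

| Block | Position | Value |
|---|---|---|
| $E_{01}$ | $(c_C,A_\ell)$, $\ell\in C$ | $\omega\mathbf 1^\top$ |
| $E_{23}$ | $(B_\ell,d_C)$, $\ell\in C$ | $\omega\mathbf 1$ |
| $E_{12}$ | $(A_\ell,B_\ell)$ | $\omega\mathbf 1\mathbf 1^\top$ |
| $E_{12}$ | $(A_\ell,B_{\bar\ell})$ | $\omega(\mathbf 1\mathbf 1^\top+\frac23vv^\top)$ |
| $E_{02}$ | $(c_C,B_\ell)$ and $(c_C,B_{\bar\ell})$, $\ell\in C$ | $2\omega^2\mathbf 1^\top$ |
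| $E_{02}$ | $(s_\ell,B_\ell)$ | $\omega(2,1)$ |
| $E_{13}$ | $(A_\ell,d_C)$ and $(A_{\bar\ell},d_C)$, $\ell\in C$ | $2\omega^2\mathbf 1$ |
| $E_{13}$ | $(A_\ell,e_\ell)$ | $\omega(2,1)^\top$ |

Set $E_{03}=E_{01}E_{13}+E_{02}E_{23}$, except that each entry $(c_C,d_C)$ equals $(12-\frac19)\omega^3$. All remaining entries of $G$ are zero.

Each row and column has a bounded number of nonzero entries. The row and column sums of $H(h)^{-1}$ are at least $2/3$. We can therefore fix $\omega$ so that all off-diagonal entries of $G$ are at most $1/2$, and all row and column sums of $G^{-1}$ are positive.

Next add a decoy $i^\circ$ for each marked product $i$. Extend $G$ by copying the row and column of $i$, and then adding $t^{-3}$ to the diagonal entry of $i^\circ$. Finally add a starting product $o$. For distinct $x,y\ne o$, the table is

$$P_{ox}=1,\qquad P_{xy}=\frac{G_{yy}-G_{yx}}{G_{xx}+G_{yy}-G_{xy}-G_{yx}}. \tag{1}$$

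The parameters enter (1) only when $x$ and $y$ are twins, and then $P_{xy}=1/2$. So $P$ does not depend on $h$ and can be computed from the formula. The supplied arrival distribution is concentrated at $o$.

**The inverse on the main products.** Let $\Lambda_1,\Lambda_2$ be the inverses of the diagonal blocks of layers 1 and 2. The blocks of $-G^{-1}$ above the diagonal are

$$\begin{aligned}
F_{01}&=E_{01}\Lambda_1,\qquad F_{12}=\Lambda_1E_{12}\Lambda_2,\qquad F_{23}=\Lambda_2E_{23},\\
F_{02}&=(E_{02}-E_{01}\Lambda_1E_{12})\Lambda_2,\qquad F_{13}=\Lambda_1(E_{13}-E_{12}\Lambda_2E_{23}),\\
F_{03}&=E_{03}-E_{01}\Lambda_1E_{13}-E_{02}\Lambda_2E_{23}+E_{01}\Lambda_1E_{12}\Lambda_2E_{23}.
\end{aligned}$$

We have $H(h)^{-1}\mathbf 1=\mathbf 1/(1+h)$, $H(h)^{-1}v=v/(1-h)$, and $H(h)^{-1}(2,1)^\top\ge0$. These give the following entrywise signs.

- $0\le F_{01}\le E_{01}$ and $0\le F_{23}\le E_{23}$.
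- $F_{02},F_{13}\ge0$. In a clause row or column, each nonzero block in parentheses has entries $2\omega^2(1-1/(1+h))$, where $h$ is the parameter of the intermediate twins.
- The blocks $(A_\ell,B_\ell)$ of $F_{12}$ are nonnegative.
- $F_{03}\ge0$ outside the positions $(c_C,d_C)$, by the first item and the definition of $E_{03}$.

Two kinds of entries remain. Put $\xi_\ell=2h_\ell/(1+h_\ell)$ and $\xi'_\ell=2h'_\ell/(1+h'_\ell)$. The smallest entry in the block $(A_\ell,B_{\bar\ell})$ of $F_{12}$ is

$$\frac{\omega}{(1-h_\ell)(1-h'_{\bar\ell})}\Big[(1-\xi_\ell)(1-\xi'_{\bar\ell})-\tfrac23\Big]. \tag{2}$$

With $X_\ell=1-\xi_\ell/2$ and $X'_\ell=1-\xi'_\ell/2$, the entry $(c_C,d_C)$ of $F_{03}$ is

$$\omega^3\Big[12-\tfrac19-4\sum_{\ell\in C}(X_\ell+X'_\ell-X_\ell X'_\ell)\Big]=\omega^3\Big[\sum_{\ell\in C}\xi_\ell\xi'_\ell-\tfrac19\Big]. \tag{3}$$

These expressions are local. The same block formulas give (2) if we invert only the submatrix on $A_\ell\cup B_{\bar\ell}$. They give (3) if we invert only the submatrix on the 14 products $\{c_C,d_C\}\cup\bigcup_{\ell\in C}(A_\ell\cup B_\ell)$.

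**A satisfying assignment gives a chain.** Set $h_\ell=h'_\ell=1/5$ for true literals and $h_\ell=h'_\ell=0$ for false ones. Then $\xi_\ell=\xi'_\ell$ equals $1/3$ or $0$, respectively, so (2) and (3) are nonnegative. Hence $G^{-1}$ has nonpositive off-diagonal entries.

Define a flow as follows. Send $-(G^{-1})_{xy}$ from $x$ to $y$ for distinct main products. Send the $x$th row sum of $G^{-1}$ from $x$ to $o$, and the $x$th column sum from $o$ to $x$. Send $t^3$ in each direction between $i$ and $i^\circ$.

This flow is balanced and strongly connected. Normalizing its rows gives an irreducible chain whose stationary distribution is proportional to the outflow. Multiplication shows that the Laplacian of the flow, with $o$ deleted, is the inverse of the extended matrix $G$. By Lemma II.1(e), $g_o$ is proportional to $G$.

Start the chain at $o$. Then $a_{xo}=0$ and $a_{oy}=g_o(y,y)$, so Lemma II.1(b) gives $a_{xy}=g_o(y,y)-g_o(y,x)$. Its table is therefore (1).

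**A chain gives a satisfying assignment.** Now take an arbitrary chain whose table $Q$ is within $\delta$ of $P$. From here on, $a,R,g$ refer to this chain.

*Step 1: the decoys fix every main pair with a marked member.* Let $i$ be marked and let $j\ne i$ be a main product. Put $a^*_{ij}=G_{jj}-G_{ji}$ and $R^*_{ij}=a^*_{ij}+a^*_{ji}$. Then

$$a^*_{ij},a^*_{ji}\in[t,1],\qquad P_{ij},P_{ji}\ge t/2,\qquad P_{i^\circ i}=0,\qquad P_{i^\circ j}=\frac{a^*_{ij}}{R^*_{ij}+t^{-3}}.$$

The product $j$ comes first among $\{i,i^\circ,j\}$ with probability at least $Q_{ji}-Q_{i^\circ i}\ge t/4$. Since $Q_{i^\circ i}\le t^6$, the strong Markov property gives $\mathbb P_j(\tau_{i^\circ}<\tau_i)\le4t^5$. Write $r_i=R_{ii^\circ}$. Lemma II.1(b), grounded at $i$, yields

$$a_{i^\circ j}=a_{ij}+a_{i^\circ i}-g_i(j,i^\circ)=a_{ij}+O(t^5)r_i .$$

The triangle inequality gives $|R_{i^\circ j}-r_i|\le R_{ij}=O(a_{ij}/t)$. Also $Q_{i^\circ j}=t^3a^*_{ij}(1+O(t^2))$. Substituting these into $a_{i^\circ j}=Q_{i^\circ j}R_{i^\circ j}$, and using $a^*_{ij}\ge t$, we obtain

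$$a_{ij}=t^3r_i\,a^*_{ij}\,(1+O(t)).$$

Multiplying by $Q_{ji}/Q_{ij}$ gives $a_{ji}=t^3r_i\,a^*_{ji}(1+O(t))$.

Rescale $a,R,g$ by a common factor so that $t^3r_z=1$. The pair $\{i,z\}$ can be treated from either end, which shows that $t^3r_i=1+O(t)$. Thus $a_{ij}=a^*_{ij}+O(t)$ for every ordered pair of main products with a marked member.

Let $\Gamma=g_z$. For main products $x,y\ne z$, we have $a_{yz}=O(t)$ and $a_{zx}=1+O(t)$. Hence

$$\Gamma_{xy}=1-a_{yx}+O(t). \tag{4}$$

In particular, $\Gamma_{xy}=G_{xy}+O(t)$ whenever $x=y$ or one of $x,y$ is marked.

*Step 2: only the twin parameters remain free.* Let $x\ne y$ be unmarked main products. Since $\Gamma\ge0$, equation (4) shows that $a_{xy}$ and $a_{yx}$ are bounded. The identity $Q_{xy}a_{yx}=Q_{yx}a_{xy}$ then gives

$$P_{xy}(1-\Gamma_{xy})=P_{yx}(1-\Gamma_{yx})+O(t). \tag{5}$$

Here $P_{xy}\in[1/3,2/3]$, and $G$ satisfies (5) with no error term.

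Suppose $x,y$ are not twins. After exchanging them if necessary, one of two cases holds.

- We have $x\in B_\ell$. Then $\Gamma_{s_\ell x}\ge\omega-O(t)$ and $\Gamma_{s_\ell y}=O(t)$.
- Both lie in layer 1, with $y\in A_\ell$. Then $\Gamma_{ye_\ell}\ge\omega-O(t)$ and $\Gamma_{xe_\ell}=O(t)$.

In both cases Lemma II.1(d) gives $\Gamma_{xy}=O(t)$, while $G_{xy}=0$. By (5), $\Gamma_{yx}=G_{yx}+O(t)$ as well.

If $x,y$ are twins, (5) gives $\Gamma_{xy}=\Gamma_{yx}+O(t)$. Lemma II.1(d), applied to the entries $2\omega$ and $\omega$ of $s_\ell$ or $e_\ell$, bounds this value by $1/2+O(t)$.

We conclude that, for some parameters in $[0,1/2]$, $\Gamma=G(h)+O(t)$ entrywise on the four layers.

*Step 3: decoding.* The local submatrices in (2) and (3) have order at most 14 and uniformly bounded inverses. By Lemma II.1(e), the corresponding submatrices of $\Gamma$ have inverses with nonpositive off-diagonal entries. Therefore, for every literal and every clause,

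$$(1-\xi_\ell)(1-\xi'_{\bar\ell})\ge\tfrac23-O(t),\qquad \sum_{\ell\in C}\xi_\ell\xi'_\ell\ge\tfrac19-O(t). \tag{6}$$

Select $\ell$ if $\xi_\ell\xi'_\ell>1/28$. For small $t$, the second inequality shows that every clause contains a selected literal.

Since $(1-p)(1-q)\le(1-\sqrt{pq})^2$, the first inequality gives

$$\xi_\ell\xi'_{\bar\ell}\le\big(1-\sqrt{2/3}\big)^2+O(t)<1/29 .$$

Multiplying this bound by the one for $\bar\ell$ gives $(\xi_\ell\xi'_\ell)(\xi_{\bar\ell}\xi'_{\bar\ell})<29^{-2}$. So a literal and its negation are never both selected, and the formula is satisfiable. This proves (i).

**Proof of (ii).** Take any chain with table $P$. For twins $x,y$, put $S=\{x,y,z\}$. The strong Markov property gives

$$\frac{t}{1+t}=P_{yz}=\pi(y,S)+\pi(x,S)\frac{\Gamma_{xy}}{\Gamma_{yy}}.$$

The same identity with $x,y$ exchanged shows that $\pi(x,S)\ge t/4$. Estimates of $\pi(\cdot,S)$ with error $t^6$ therefore determine $\Gamma_{xy}/\Gamma_{yy}$, and hence the twin parameter, to within $O(t)$. After clipping to $[0,1/2]$, the estimated parameters still satisfy (6). Step 3 then produces a satisfying assignment. □

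### B. Markov Tables Have Few Product Types

The hard tables above carry their information on a sparse set of pairs. On typical pairs, every chain is much simpler than its parameter count suggests.

**Theorem III.2.** *Let $Q$ be a Markov table, $\mu$ a probability distribution on $\mathcal N$, and $\varepsilon\in(0,1)$. There is a partition of $\mathcal N$ into at most $C\varepsilon^{-7}$ classes, with $C$ an absolute constant, such that*

$$\sum_j\mu_j|Q_{ij}-Q_{i'j}|\le\varepsilon$$

*whenever $i$ and $i'$ belong to the same class.*

No polynomial bound holds for general random utility models. Take products $x\in\{0,1\}^d$ and $d$ test products, and mix $d$ rankings equally. The $k$th ranking lists the products with $x_k=1$, then test product $k$, then the products with $x_k=0$, and then the other test products. Product $x$ beats test product $k$ with probability $1-(1-x_k)/d$. With $\mu$ uniform on the test products, a binary code gives $2^{\Omega(d)}$ rows at mutual distance at least $1/(4d)$. Mixed MNL models approximate this table arbitrarily well.

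The reason for the theorem is that a walk cannot often move between states with very different futures. The following energy bound makes this precise without assuming reversibility.

**Lemma III.3.** *Let $z\in S$ and suppose $R_{zx}\le r$ for all $x\in S$. Let $f$ be the flow of Lemma II.1(e). Then $\sum_{y\ne x}f_{xy}\ge1/r$ for each $x\in S\setminus\{z\}$. Moreover, for every $j\in\mathcal N$,*

$$\sum_{x,y\in S}f_{xy}\big(g_z(x,j)-g_z(y,j)\big)^2\le2\min\{r,R_{zj}\}. \tag{7}$$

*Proof.* The outflow from $x$ is at least $\nu_x\mathbb P_x(\tau_z<\tau_x^+)=1/R_{xz}$. This proves the first claim.

Put $b(x)=g_z(x,j)$ and $\Delta(x)=\sum_yf_{xy}(b(x)-b(y))$. Note that $b(z)=0$. For $x\ne z$ we have $\Delta(x)\ge0$, since discarding the visits to $j$ before the next visit to $S$ can only lower the count. Because the flow is balanced, $\sum_x\Delta(x)=0$. Hence

$$\sum_{x\ne z}\Delta(x)=\sum_yf_{zy}b(y)\le\frac{\nu_z}{\nu_j}\,\mathbb E_z[\text{visits to }j\text{ before }\tau_z^+]=1 .$$

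Balance also shows that the left side of (7) equals $2\sum_xb(x)\Delta(x)$. This is at most $2\max_{x\in S}b(x)$, and Lemma II.1(c) completes the proof. □

*Proof of Theorem III.2.* We obtain distance $86\varepsilon$, which suffices after rescaling $\varepsilon$. Write $\|\cdot\|_1$ for the norm of $L^1(\mu)$.

*Step 1: centers.* Let $r_i$ be the least radius at which the closed $R$-ball around $i$ has mass at least $\varepsilon$. Scan these balls in order of increasing radius, keeping each one that is disjoint from those already kept. This gives at most $1/\varepsilon$ centers, and each center forms its own class.

Every other product $i$ can be assigned a center $z$ with $R_{iz}\le2r_i$. Outside a set of products $j$ of mass at most $\varepsilon$, we have $R_{ij}\ge r_i$. For these $j$,

$$R_{iz}+R_{jz}\le2R_{iz}+R_{ij}\le5R_{ij}. \tag{8}$$

Fix a center $z$, and write $g=g_z$ and $d_j=R_{zj}$.

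*Step 2: labels.* For $r=2^k$ with $k\in\mathbb Z$, define a shell and a seminorm by

$$I_r=\{i:r/2<d_i\le r\},\qquad \|b\|_{(r)}^2=\sum_j\mu_j\frac{b(j)^2}{(r+d_j)^2}.$$

Choose a maximal set $S_r\subseteq I_r\cup\{z\}$ containing $z$ whose profiles $g(x,\cdot)$ are at mutual distance at least $\varepsilon$ in this seminorm. Multiply (7) by $\mu_j/(r+d_j)^2$ and sum over $j$. With the outflow bound, this gives

$$(|S_r|-1)\frac{\varepsilon^2}{r}\le2\sum_j\mu_j\frac{\min\{r,d_j\}}{(r+d_j)^2}.$$

For $d>0$ we have $r\min\{r,d\}/(r+d)^2\le\min\{r/d,d/r\}$, and the sum of this over dyadic $r$ is at most 4. Consequently

$$\sum_r(|S_r|-1)\le8/\varepsilon^2, \tag{9}$$

however many shells are occupied.

Give each $i\in I_r$ a *forward label*, namely an element of $S_r$ whose profile is within $\varepsilon$ of that of $i$. There are at most $1+8/\varepsilon^2$ forward labels. The label $z$ may be shared between shells, and every other label determines its shell. Applying the same construction to the time reversal gives *backward labels* for the profiles $g(\cdot,i)$.

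*Step 3: classes.* For $i\ne z$, define

$$\sigma_i(j)=\frac{d_j}{d_i+d_j},\qquad F_i(j)=\frac{g(i,j)}{d_i+d_j},\qquad B_i(j)=\frac{g(j,i)}{d_i+d_j}.$$

Divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ intervals of length at most $\varepsilon$. Classify the products assigned to $z$ by their two labels and by the intervals containing $Q_{iz}$ and $\|\sigma_i\|_1$. Over all centers this gives $O(\varepsilon^{-1}\cdot\varepsilon^{-4}\cdot\varepsilon^{-2})$ classes.

Let $i,i'$ belong to one class. The function $\sigma_i-\sigma_{i'}$ has constant sign, so $\|\sigma_i-\sigma_{i'}\|_1\le\varepsilon$.

Note that $d_i+d_j\ge(r+d_j)/2$ for $i\in I_r$. If the common forward label is $z$, it follows that $\|F_i\|_1,\|F_{i'}\|_1\le2\varepsilon$. Otherwise $i,i'$ lie in the same shell $I_r$, and $g(i',j)\le d_j$ gives

$$|F_i(j)-F_{i'}(j)|\le\frac{2|g(i,j)-g(i',j)|}{r+d_j}+|\sigma_i(j)-\sigma_{i'}(j)|.$$

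In both cases $\|F_i-F_{i'}\|_1\le5\varepsilon$. Likewise $\|B_i-B_{i'}\|_1\le5\varepsilon$.

By Lemma II.1(b),

$$\begin{aligned}
U_i(j)&:=\frac{a_{ij}}{d_i+d_j}=Q_{iz}(1-\sigma_i(j))+Q_{zj}\sigma_i(j)-B_i(j),\\
D_i(j)&:=\frac{R_{ij}}{d_i+d_j}=1-F_i(j)-B_i(j).
\end{aligned}$$

Thus $\|U_i-U_{i'}\|_1\le7\varepsilon$ and $\|D_i-D_{i'}\|_1\le10\varepsilon$. Since $U_i(j)=Q_{ij}D_i(j)$ for all $j$,

$$D_i(j)\,|Q_{ij}-Q_{i'j}|\le|U_i(j)-U_{i'}(j)|+|D_i(j)-D_{i'}(j)|.$$

By (8), $D_i\ge1/5$ outside a set of mass at most $\varepsilon$. Therefore $\sum_j\mu_j|Q_{ij}-Q_{i'j}|\le5\cdot17\varepsilon+\varepsilon=86\varepsilon$. □

The theorem characterizes Markov tables up to a small average error. For a table $V$ and a map $\phi$ from $\mathcal N$ to its states, write $V^\phi_{ij}=V_{\phi(i)\phi(j)}$.

**Corollary III.4.** *For every Markov table $Q$ and $\varepsilon\in(0,1)$, there are a Markov table $V$ on at most $M=O(\varepsilon^{-7})$ states and a map $\phi$ such that*

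$$n^{-2}\sum_{i,j}|Q_{ij}-V^\phi_{ij}|\le3\varepsilon .$$

*Conversely, if $V$ is Markov, then every $V^\phi$ is an entrywise limit of Markov tables.*

*Proof.* We may assume $\varepsilon n\ge1$. Apply Theorem III.2 with $\mu$ uniform. Split the classes into parts of size at most $\varepsilon n$, which adds at most $2/\varepsilon$ classes. Choose an independent uniform representative from each class. Let $\phi(i)$ be the representative of $i$, and let $V$ be the subtable on the representatives.

Pairs within one class contribute at most $\varepsilon$. On the remaining pairs, replacing $i$ by $\phi(i)$ costs at most $\varepsilon$ on average. For such pairs, $\phi(i)$ is uniform in its class and independent of $\phi(j)$. Replacing $j$ by $\phi(j)$ therefore has expected cost at most $\mathbb E\,n^{-2}\sum_{i,j}|Q_{ij}-Q_{i\phi(j)}|\le\varepsilon$. Some choice of representatives achieves the bound.

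For the converse, watch the small chain only on the types used by $\phi$. Draw the initial type from its arrival distribution. At each later step, update the type according to this chain with probability $\gamma$, and otherwise keep it. At every step, visit a uniform product of the current type.

Products of the same type tie by symmetry. After entering a type, the walk misses a given product of that type before leaving with probability at most $\gamma n$. The table of this chain is therefore within $\gamma n$ of $V^\phi$. □

### C. Exact Guarantees under Reversible Chains

A table alone does not determine choice from larger sets. The uniform MNL model on three products has all win probabilities equal to $1/2$. So does the walk on a three-vertex path started at a random end, although the middle product then has market share zero.

Reversible chains form a large class for which the market shares almost always supply the missing information. Such a chain has $\rho_{ij}=c_{ij}/\sum_kc_{ik}$ with symmetric conductances $c_{ij}$. Together with $\lambda$, it has $n(n+1)/2-2$ free parameters, one fewer than the number of free entries in the data.

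**Theorem III.5.** *Let $n\ge3$. For Lebesgue-almost every choice of positive conductances and arrival distribution, the chain is determined among reversible chains, up to self-loops, by its exact table $Q$ and by $\lambda$. It can be recovered in $O(n^3)$ arithmetic operations, and it then gives every $\pi(i,S)$.*

*Proof.* Reversibility makes $g_s$ symmetric. For a customer who starts at $s$, Lemma II.1(b) therefore gives $a_{ij}-a_{ji}=R_{sj}-R_{si}$. Averaging over $s$ yields

$$(2Q_{ij}-1)R_{ij}=y_j-y_i,\qquad y=R\lambda. \tag{10}$$

This is a standard electrical identity, and it has the moderate utility form studied in [13]. If no two products tie, then $y$ solves the linear system

$$y_i=\sum_{s\ne i}\lambda_s\frac{y_i-y_s}{2Q_{si}-1},\qquad i\in\mathcal N, \tag{11}$$

whose coefficients are observed.

Suppose its solution space is one-dimensional. Then (10) gives $R$ up to a positive factor, Lemma II.1(b) gives $g_z$, and Lemma II.1(e) gives the flows. Flows to and from $z$ follow from balance. The unknown factor cancels when the rows are normalized.

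The differences $y_i-y_j$ and the minors of (11) are rational functions of the parameters. It suffices to find one parameter value with no ties and rank $n-1$, and $\lambda$ may lie on the boundary of the simplex.

Take $c_{ij}=1/(b_ib_j)$, with $b_1=b_2=1$ and $b_i=i$ for $i\ge3$. This is a walk on a star watched on its leaves, so $R_{ij}=b_i+b_j$ up to scale. Take $\lambda=(2/3,1/3,0,\dots,0)$. Then $R\lambda=(2/3,\,4/3,\,4,\dots,n+1)$, so there are no ties.

The first equation in (11) says $y_2=2y_1$. For $i\ge3$, the coefficient of $y_i$ on the right side is

$$\frac23\cdot\frac{i+1}{i+1/3}+\frac13\cdot\frac{i+1}{i-1/3}>1 .$$

Hence $y_1$ determines every coordinate, as required. □

## IV. FINDING THE BEST-FITTING CHAIN

We now allow an arbitrary unknown table $P$, which need not come from any choice model. A comparison of $i$ and $j$ returns $i$ with probability $P_{ij}$, independently of other comparisons. A comparison of a product with itself is a fair coin.

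Let $\psi:[0,1]\to[0,1]$ be 1-Lipschitz, where $\psi(q)$ is the loss for having assigned probability $q$ to the winner. Define

$$L(Q)=\frac1{n^2}\sum_{i,j}\big[P_{ij}\psi(Q_{ij})+P_{ji}\psi(Q_{ji})\big],\qquad L^*=\inf_{Q\text{ Markov}}L(Q).$$

Two examples are the linear loss $\psi(q)=1-q$ and the squared loss $\psi(q)=(1-q)^2/2$. For the squared loss,

$$L(Q)=L(P)+\frac1{2n^2}\sum_{i,j}(Q_{ij}-P_{ij})^2. \tag{12}$$

Let $M\ge1/\varepsilon$ be as in Corollary III.4. We need a list $\mathcal V$ of chains that approximates every Markov table on at most $M$ states to within $\varepsilon$ entrywise. Chains with positive transition probabilities are dense. The existence of such a chain with its table in a given grid cell is a system of quadratic equations and inequalities in $O(M^3)$ variables, namely the parameters and the hitting probabilities. Such a system can be decided, and a solution computed, in time $2^{\mathrm{poly}(M)}$ [14]. Running over the cells constructs $\mathcal V$ in time $2^{\mathrm{poly}(1/\varepsilon)}$.

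What remains is to assign types to products, for which we adapt [11].

---

**Algorithm 1** Fitting a chain to comparisons

**Input:** accuracy $\varepsilon$, loss $\psi$, access to comparisons
**Output:** a chain on $\mathcal N$ and an estimate of $L^*$

1. Split $\mathcal N$ into $\lceil1/\varepsilon\rceil$ batches of nearly equal size. For each batch, draw $s=\lceil\varepsilon^{-2}\ln(2M)\rceil$ independent uniform *anchors* from $\mathcal N$.
2. Compare each product once with each anchor of its batch.
3. Form one candidate for each $V\in\mathcal V$ and each assignment of types to the anchor draws. In this candidate, $\phi(i)$ is the type that minimizes the empirical loss of $i$ against its anchors. Let $T$ be the number of candidates.
4. Compare $\lceil\varepsilon^{-2}\ln(2T)\rceil$ fresh uniform pairs. Select the candidate $V^\phi$ with the least empirical loss on them.
5. Return that loss, and the chain from the proof of Corollary III.4 with $\gamma=\varepsilon/n$.

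---

**Theorem IV.1.** *Let $P$ be any table, let $\psi:[0,1]\to[0,1]$ be 1-Lipschitz, and let $\varepsilon\in(0,1/2)$. A non-adaptive randomized algorithm uses*

$$O\big(n\varepsilon^{-2}\log(1/\varepsilon)\big)+\mathrm{poly}(1/\varepsilon)$$

*comparisons and $n\,\mathrm{poly}(1/\varepsilon)+2^{\mathrm{poly}(1/\varepsilon)}$ operations, and returns a chain whose table satisfies $\mathbb E L(Q)\le L^*+\varepsilon$. The chain is specified by a small chain, a type for each product, and $\gamma$. The value $L^*$ alone can be estimated with expected error $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ comparisons, for every $n$.*

The output is an ordinary Markov chain choice model, so the assortment algorithm of [1] applies to it. The last assertion gives a goodness-of-fit test whose sample size does not depend on the catalog. For the squared loss, $L(P)$ can be estimated by comparing random pairs twice. Equation (12) then gives the mean squared distance from the data to the Markov class.

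*Proof.* We prove the bounds with error $O(\varepsilon)$ and rescale. If $n\le M$, estimate the whole table and search the $n$-state chains in $\mathcal V$. Otherwise run Algorithm 1, in which every batch has size at most $2\varepsilon n$.

By Corollary III.4, there are $V\in\mathcal V$ and $\phi_0$ with $L(V^{\phi_0})\le L^*+O(\varepsilon)$. Define $\phi_b$ recursively. Give the anchors of batch $b$ their types under $\phi_{b-1}$, relabel that batch by the rule in step 3, and leave the other labels unchanged. The final map is one of the candidates. Also, $\phi_{b-1}$ is independent of the anchors and comparisons of batch $b$.

For $i$ in batch $I_b$ and a type $k$, put

$$c_i(k)=\frac1n\sum_j\Big[P_{ij}\psi(V_{k,\phi_{b-1}(j)})+P_{ji}\psi(V_{\phi_{b-1}(j),k})\Big].$$

Given $\phi_{b-1}$, the empirical loss of type $k$ is an average of $s$ independent variables in $[0,1]$ with mean $c_i(k)$. By Hoeffding's bound, the expected maximum deviation over all types is at most $\sqrt{\ln(2M)/(2s)}\le\varepsilon$. Hence

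$$\mathbb E\big[c_i(\phi_b(i))-c_i(\phi_{b-1}(i))\big]\le2\varepsilon .$$

Separating the pairs that have both members in $I_b$ gives

$$L(V^{\phi_b})-L(V^{\phi_{b-1}})\le\frac2n\sum_{i\in I_b}\big[c_i(\phi_b(i))-c_i(\phi_{b-1}(i))\big]+\frac{3|I_b|^2}{n^2}.$$

Summing over the batches, the expected increase in loss is at most $10\varepsilon$.

Step 4 estimates the losses of all candidates with expected maximum error at most $\varepsilon$. Every candidate has loss at least $L^*$, by the converse part of Corollary III.4. So the selected loss estimates $L^*$ with expected error $O(\varepsilon)$, and the selected candidate has expected loss $L^*+O(\varepsilon)$. Step 5 adds at most $\varepsilon$.

Since $\ln T=\mathrm{poly}(1/\varepsilon)$, the number of comparisons is as stated. To select a candidate, we need only label the $\mathrm{poly}(1/\varepsilon)$ products that occur in step 4. All other products are labeled once, under the selected candidate. This gives the running time. If only $L^*$ is wanted, the comparisons in step 2 for those other products can be skipped. □

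### A. Limits on Data and Computation

**Theorem IV.2.** *Consider algorithms that return a chain with $\mathbb E L(Q)\le L^*+\varepsilon$ for every table $P$.*

*(i) For the linear loss, $n\ge2$ and $\varepsilon\le1/16$, they require $\Omega(n/\varepsilon^2)$ comparisons, even if adaptive.*

*(ii) For the squared loss, they cannot run in time $\mathrm{poly}(n,1/\varepsilon)$ unless NP = RP. Under the randomized exponential time hypothesis, they cannot run in time $2^{o(\varepsilon^{-1/2})}\mathrm{poly}(n)$.*

*Proof.* For (i), take $n$ even, since an extra product that ties with all others changes only the constants. Split the products into halves $A$ and $B$. Draw independent uniform signs $\sigma_i$ for $i\in B$. Set $P_{ia}=1/2+4\varepsilon\sigma_i$ for $i\in B$ and $a\in A$, and let pairs within each half tie.

Let $q_i\in[-1,1]$ be the average of $2Q_{ia}-1$ over $a\in A$. Then

$$L(Q)=\frac12-2\varepsilon\cdot\frac1{|B|}\sum_{i\in B}\sigma_iq_i .$$

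MNL models with extreme weights approach $L^*=1/2-2\varepsilon$. The algorithm must therefore make the average of $\mathbb E\sigma_iq_i$ at least $1/2$.

Let $N_i$ count the comparisons of $i$ against $A$. Each contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence between the two values of $\sigma_i$. The chain rule and Pinsker's inequality give $\mathbb E\sigma_iq_i=O(\varepsilon\sqrt{\mathbb EN_i})$. By Cauchy–Schwarz, $\sum_i\mathbb EN_i=\Omega(n/\varepsilon^2)$.

For (ii), simulate comparisons from the table of Theorem III.1, and take $\varepsilon=\delta^2/(4n^2)$. If the formula is satisfiable, then $L^*=L(P)$, and with probability at least $1/2$ the excess loss is at most $2\varepsilon$. By (12), the returned chain is then within $\delta$ of $P$ on every pair. This can be checked, and it never happens for an unsatisfiable formula.

The reduction of [12] and ours both have linear size. The second assertion therefore follows from the sparsification lemma [15]. □

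## V. DISCUSSION

The constant $\delta$ in Theorem III.1 is small, and we have not optimized it or the exponent 7 in Theorem III.2. Algorithm 1 settles the dependence on $n$, but its dependence on $\varepsilon$ makes it a theoretical procedure. Its guarantee concerns pairs, since a table does not in general determine choice from larger sets. Theorem III.5 does cover all offer sets, but it assumes exact probabilities and excludes a null set that contains all tables with ties.
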